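# Minimax Data-Secure Transfer Learning in Low-Rank and Sparse Panel VAR Models with Summaries of Limited Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In data-secure transfer learning (TL), the target receives summaries of the auxiliary data but not the data themselves. We study this problem in the heterogeneous low-rank plus sparse panel vector autoregression (VAR) of Xu and Michailidis. We first improve their oracle error bound. Our estimator has no cross terms between target and auxiliary errors, is protected against negative transfer, and needs neither an irrepresentable condition nor a full-rank target design. We then restrict each summary to $B$ bits and determine the minimax risk up to constant factors, for every $B$ from the size of a sparse estimate upward and for a polynomial range of panel sizes. The rate contains a term in which compression, source heterogeneity and target length interact. It also shows that summaries as small as a sparse estimate gain nothing from pooling until the panel is polynomially large.

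## Introduction

Transfer learning compensates for a small target sample with information from related populations. Its theory is well developed for sparse regression (Li et al., 2022) and generalized linear models (Tian and Feng, 2023). Ma and Safikhani (2025) give upper bounds for VAR models with a common low-rank component, using the raw auxiliary series. For independent data that cannot be shared, Lee et al. (2017) and He et al. (2024) combine debiased local estimates.

We work in the model of Xu and Michailidis (n.d.), henceforth XM. A target $m=0$ and sources $m=1,\dots,M$ follow

$$X_t^m=A_mX_{t-1}^m+\epsilon_t^m,\quad \epsilon_t^m\sim N(0,\Sigma_m);\qquad A_m=W_m\Phi+S_m\in\mathbb R^{p\times p}. \tag{1}$$

Here $W_m$ is diagonal, $\Phi$ has rank $r$, and each row of $S_m$ has at most $k$ nonzero entries. We put $s=pk$ and $L=\log p$. The target is observed for $T_0$ transitions and each source for $T$. Known sets $\mathcal A_W,\mathcal A_S$ of sizes $K_W,K_S$ satisfy

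$$\|W_m-W_0\|_F\le h_W\quad(m\in\mathcal A_W),\qquad \|S_m-S_0\|_F\le h_S\quad(m\in\mathcal A_S). \tag{2}$$

Contrasts are measured in the Frobenius norm, as in the proofs of XM. Their Theorem 1.1 bounds the loss $\mathcal L=\|\widehat W_0-W_0\|_F^2+\|\widehat S_0-S_0\|_F^2$ by a multiple of

$$\max\Big\{(\rho_W+h_W+\rho_S+h_S)^2,\ \sqrt{\tfrac p{T_0}}(\rho_W+h_W)+\sqrt{\tfrac{sL}{T_0}}(\rho_S+h_S)\Big\}, \tag{3}$$

where $\rho_W=\sqrt{rp/(MT)}+\sqrt{p/(K_WT)}$ and $\rho_S=\sqrt{rs/(MT)}+\sqrt{sL/(K_ST)}$. We ask what the best possible rate is, and how much a source must release for it to be attained. Our contributions are as follows.

- **A Sharper Oracle Bound:** Theorem 1.1 removes the second argument of the maximum in (3) and caps each component at its target-only rate.
- **Minimax Rates for Limited Summaries:** Theorem 2.1 optimizes over both the summaries and the estimator. Its upper and lower bounds agree up to constants, logarithmic factors included.
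- **Compression and Heterogeneity:** Their costs do not simply add. A contrast whose own square is negligible can raise the order of the compressed risk.
- **Limits of Sparse Pretraining:** Corollary 2.1 identifies the summary size that pooling requires. Sparse estimates of finite precision fall short of it.

The closest work on limited summaries concerns identically distributed sources without a target. Braverman et al. (2016) find the trade-off for sparse Gaussian means up to logarithmic factors. Acharya et al. (2022) identify an additional logarithmic cost for noninteractive protocols. Amiraz et al. (2022) show that voting on large observations recovers a support with sublinear communication. Our scheme builds on their voting idea, with a sequence of thresholds added to withstand heterogeneity.

Section 1 treats unrestricted summaries, Section 2 gives the minimax rate, and Section 3 concludes. All theorems are proved in the appendices.

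**Notation** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The rows of $\Phi,A_m,S_m$ are $\phi_i',a_{mi}',s_{mi}'$, and $w_{mi}$ is the $i$-th diagonal entry of $W_m$. The map $\Pi_{\mathcal C}$ keeps the entries indexed by $\mathcal C$, and $\operatorname{soft}_x$ is entrywise soft thresholding at $x$. Constants, including those in $\lesssim$ and $\asymp$, depend only on a fixed known $\kappa\ge2$, and $p$ is sufficiently large. "Whp" means with probability at least $1-p^{-C'}$, where the constant $C'$ can be taken as large as needed.

## 1 Estimation with Unrestricted Summaries

As in XM, a pretrained estimate $\widehat\Phi$ is available.

### 1.1 The Transfer Algorithm

Put $\lambda_-=1/(2\kappa)$, $\lambda_+=2\kappa^2$, $\gamma=1-\lambda_-/\lambda_+$, $H=\lceil\log T/\log(1/\gamma)\rceil$ and $V_0=8/\{\lambda_+(1-\gamma)^2\}$.

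*Pretraining.* We suppress the source index. Take consecutive time blocks $I_0,\dots,I_H$ with
$$|I_0|=\lfloor T/4\rfloor,\qquad |I_j|=\big\lfloor\tfrac T4\{(1-\gamma)\gamma^{j-1}+1/H\}\big\rfloor\quad(j\ge1).$$
Let $\widehat\Gamma_j=|I_j|^{-1}\sum_{t\in I_j}X_{t-1}X_{t-1}'$. Starting from $R_0=I$, define for $j\ge1$ and $t\in I_j$

$$R_j=(I-\widehat\Gamma_j/\lambda_+)R_{j-1},\qquad f_t=\frac{R_{j-1}'X_{t-1}}{\lambda_+|I_j|}.$$

Set $f_t=0$ at all other times, and also from the first time at which $\sum_{u\le t}f_uf_u'\preceq(V_0/T)I$ would fail. Let $\widehat A=\sum_tX_tf_t'$. For each row, let $(\widehat w_i,\widetilde s_i)$ minimize $\|\widehat a_i-w\widehat\phi_i-x\|$ over $w\in\mathbb R$ and $k$-sparse $x$. The source releases $\widehat W$ and the dense matrix $\widehat S=\widehat A-\widehat W\widehat\Phi$.

*Target fit.* Fix a constant multiple $k'\ge k$ of $k$. For a set of entries $\mathcal C$, fit row $i$ of the target by $w\widehat\phi_i+x$, with $x$ being $k'$-sparse and supported in row $i$ of $\mathcal C$. We require the mean squared residual to be at most $1/T_0$ above the best value attainable with $k$-sparse $x$ supported there. The fitted vectors $x$ form $\check S(\mathcal C)$. We write $\check S$ when $\mathcal C$ contains all entries.

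Finally, let $\operatorname{sel}_x(P,Q)$ equal $P$ if $\|P-Q\|_F\le2x$, and $Q$ otherwise.

**Algorithm 1:** Oracle transfer, with a sufficiently large constant $C_1$.

1. Set $\bar W=\operatorname{mean}\{\widehat W_m:m\in\mathcal A_W\}$ and $\bar S=\operatorname{soft}_\lambda(\operatorname{mean}\{\widehat S_m:m\in\mathcal A_S\})$, where $\lambda=C_1\{\sqrt{L/(K_ST)}+\sqrt{kL/(pT)}\}$.
2. Output $\widehat S_0=\operatorname{sel}_{C_1\sqrt{sL/T_0}}(\bar S,\check S)$.
3. Regress $X^0_{ti}-\widehat s_{0i}'X^0_{t-1}$ on $\widehat\phi_i'X^0_{t-1}$ to obtain $\check w_i$. Output $\widehat W_0=\operatorname{sel}_{C_1\sqrt{p/T_0}}(\bar W,\check W)$.

If an informative set is empty, the corresponding target estimate is returned.

*Remark* 1.1. Predictable weights come from online debiasing (Deshpande et al., 2018, 2019), and the recursion for $R_j$ is a block form of reverse experience replay (Jain et al., 2021). The selection rule is of Lepski type. The source fit is a one-dimensional trimmed regression. The target fit can be computed by iterative hard thresholding (Jain et al., 2014).

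### 1.2 Properties of the Algorithm

Below, $c_0$ is a sufficiently small constant and $C_0$ a sufficiently large one.

*Assumption* 1 (Stability). The series are independent and stationary, with $\|A_m\|\le1-1/\kappa$ and $\kappa^{-1}I\preceq\Sigma_m\preceq\kappa I$. The $\Sigma_m$ are unknown.

*Assumption* 2 (Incoherence). The rows of $\Phi$ and $\widehat\Phi$ have unit norm and entries bounded by $\kappa/\sqrt p$, and $1\le k\le c_0p$. The matrix $\widehat\Phi$ and the auxiliary series are jointly independent of the target series.

*Assumption* 3 (Sample sizes). $T\ge C_0pL$, $T_0\ge C_0kL$ and $M\le p^\kappa$.

An entrywise bound of this kind is also used by Xu and Michailidis (2025). Looking at $a_{mi}$ off the support of $s_{mi}$ gives $|w_{mi}|\le2$, and hence $\|S_m\|_\infty\le3$. Define

$$\rho_{mi}=\big(|w_{mi}|+\sqrt{pL/T}\big)\|\widehat\phi_i-\phi_i\|,\qquad \rho_\Phi^2=\max_{0\le m\le M}\sum_i\rho_{mi}^2,\qquad \Lambda=\min\Big\{\frac{k^2L}T,\frac{sL}{T_0}\Big\}.$$

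**Theorem 1.1.** *Under Assumptions 1 to 3, Algorithm 1 satisfies whp*

$$\mathcal L\lesssim\min\Big\{\frac p{T_0},\,h_W^2+\frac p{K_WT}\Big\}+\min\Big\{\frac{sL}{T_0},\,h_S^2+\frac{sL}{K_ST}\Big\}+\rho_\Phi^2+\Lambda. \tag{4}$$

*Remark* 1.2. Assumption 4 of XM gives $\rho_\Phi^2\le9\|\widehat\Phi-\Phi\|_F^2\lesssim rp/(MT)$. The conditions of their Proposition A.1 force $K_Wk^2L\lesssim p$, and then $\Lambda\lesssim p/(K_WT)$. In that range (4) is never of larger order than (3).

For example, let $h_W=h_S=0$, $K_W=K_S=M$, $r\lesssim L$ and $T_0\le MT$. The bound then improves from $sL/\sqrt{T_0MT}$ to $sL/(MT)$.

The algorithm does not use $h_W$ or $h_S$, and $T_0\gtrsim kL$ replaces $T_0\ge p$. In exchange, we ask for $T\gtrsim pL$ instead of $T\gtrsim p$, and the summaries are dense. The next section shows that dense summaries are necessary.

## 2 TL with Summaries of Limited Size

Fix $\Phi$, and consider all parameters satisfying (2) and Assumptions 1 and 2. In a *$B$-bit procedure*, each source maps its own series to a word of a prefix-free code. The expected word length is at most $B$ at every parameter in the class. The target uses these words and its own series. Public and private randomness are allowed, and all parties know $\widehat\Phi$ and the quantities defining the class.

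For $K_S\ge1$, put

$$\beta=\min\{1,B/p^2\},\qquad n=K_S\beta,\qquad \ell=\log(e/\beta),\qquad \ell_h=\log\Big(e+\frac s{Th_S^2}\Big).$$

Thus $n$ is the effective number of informative bits per matrix entry. Let $g_1,g_2$ be the unique positive solutions of

$$g_1e^{g_1+\sqrt{\ell g_1}}=\frac Ln,\qquad g_2e^{(1+\sqrt{T_0/T})g_2+\sqrt{\ell_hg_2}}=\min\Big\{\frac Ln,\frac1{\sqrt n}\Big\}, \tag{5}$$

with $g_2=0$ if $h_S=0$. Define

$$\mathcal R(B)=\min\Big\{\frac p{T_0},\,h_W^2+\frac p{K_WT}\Big\}+\min\Big\{\frac{sL}{T_0},\,h_S^2+\frac sT\Big(\frac L{K_S}+g_1+g_2\Big)\Big\}.$$

**Theorem 2.1.** *Suppose Assumptions 1 to 3 hold with $\widehat\Phi=\Phi$. Let $k\le p^{1-1/\kappa}$, $\max(T,T_0)\le p^\kappa$ and $B\ge C_0sL$.*

1. *Some $B$-bit procedure has $\sup\mathbb E\mathcal L\lesssim\mathcal R(B)+\Lambda$.*
2. *If $k\ge L$ and $T_0\ge\|\Phi\|^2$, every $B$-bit procedure has $\sup\mathbb E\mathcal L\gtrsim\mathcal R(B)$.*

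*If in addition $n\le p/k$, the minimax risk is therefore of order $\mathcal R(B)$.*

*Part 1 extends to any fixed $\widehat\Phi$ with $\max_{m,i}\rho_{mi}^2\le kL/T$ and a known bound $\rho_\Phi\le\bar\rho$. In that case $h_S$ is replaced by $h_S+\bar\rho$, and $\bar\rho^2$ is added to the risk bound.*

For the matching statement, (5) gives $g_1\gtrsim\min(L/n,1/\ell)\gtrsim kL/p$, so that $\Lambda\lesssim\mathcal R(B)$. The condition $T_0\ge\|\Phi\|^2$ holds whenever $T_0\ge p$.

**Corollary 2.1.** *Under the conditions of the matching statement, let $h_W=h_S=0$, $K_W=K_S=K$ and $T_0\le T$.*

1. *The pooled rate $sL/(KT)$ is attainable if and only if $\ell\lesssim1+L/K$. In particular, $K\ge L$ sources need $B\gtrsim p^2$.*
2. *Let $B\asymp sL$. The minimax risk is of order $sL/T$ for $K\le(p/k)^{1-c}$, with any fixed $c>0$. It is of order $p^2/(KT)$ for $K\ge Lp/k$.*

*Proof.* The risk is of order $(s/T)(L/K+g_1)$. With $x=L/K$, the inequality $g_1\le Cx$ is equivalent to $\log C+Cx+\sqrt{Cx\ell}\ge\ell-1$. This proves part 1. In part 2, $\ell\asymp L$ and $L/n\asymp p/(kK)$. Equation (5) gives $g_1\asymp L$ in the first range and $g_1\asymp L/n$ in the second. □

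*Remark* 2.1. An $s$-sparse estimate stored to $O(L)$ bits per entry has $B\lesssim sL$. With $K=M=\lceil L\rceil$, $r=1$, $T_0=T$ and zero contrasts, (3) has order $sL/(T\sqrt M)$. The minimax risk for such summaries is $sL/T$. Hence they cannot attain (3) as a uniform risk bound over our class. In XM the difficulty arises in Proposition A.1, where Lasso shrinkage terms of size $\sqrt{L/T}$ are averaged although they need not cancel.

*Remark* 2.2. The term $g_2$ is specific to transfer. Take $B\asymp sL$, $K_W=K_S\asymp p/k$ and $h_W=0$. The minimax risk, in units of $s/T$, is as follows.

| $Th_S^2/s$ | Target length | Order of the risk |
|---|---|---|
| $0$ | $T_0\le T$ | $(\log L)^2/L$ |
| $e^{-\sqrt L}$ | $T_0\le T$ | $L^{-1/2}$ |
| $e^{-\sqrt L}$ | $T_0\asymp L^{3/2}T$ | $L^{-3/4}\log L$ |

The first row exploits Gaussian tails, where the bounded likelihood ratios in the data processing inequality of Braverman et al. (2016) are unavailable. In the second row, rare contrasts imitate those tails. In the third, the target alone would also give $L^{-1/2}$, so the combination is better in order than either source of information.

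## 3 Conclusions

Nearly unbiased summaries improve the oracle bound for data-secure transfer in panel VAR models, and Theorem 2.1 gives the cost of shortening them. We have not determined whether $\Lambda$ is necessary when $n>p/k$. As in the main theorem of XM, the informative sets are known. Dropping such knowledge can have a statistical cost even without compression (Chakraborty and Maity, 2026).

## References

Acharya, J., C. L. Canonne, Z. Sun, and H. Tyagi (2022). The role of interactivity in structured estimation. arXiv:2203.06870.

Amiraz, C., R. Krauthgamer, and B. Nadler (2022). Distributed sparse normal means estimation with sublinear communication. *Information and Inference*. arXiv:2102.03060.

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability 44*.

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics 43*.

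Braverman, M., A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Chakraborty, A. and S. Maity (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Deshpande, Y., A. Javanmard, and M. Mehrabi (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.

Deshpande, Y., L. Mackey, V. Syrgkanis, and M. Taddy (2018). Accurate inference for adaptive linear models. *ICML*.

Garg, A., T. Ma, and H. L. Nguyen (2014). On communication cost of distributed statistical estimation and dimensionality. *NeurIPS*.

He, Z., Y. Sun, J. Liu, and R. Li (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153.

Jain, P., S. S. Kowshik, D. Nagaraj, and P. Netrapalli (2021). Streaming linear system identification with reverse experience replay. arXiv:2103.05896.

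Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Lee, J. D., Q. Liu, Y. Sun, and J. E. Taylor (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research 18*.

Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society B 84*.

Ma, M. and A. Safikhani (2025). Transfer learning for high-dimensional reduced rank time series models. arXiv:2504.15691.

Tian, Y. and Y. Feng (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association 118*.

Xu, Y. and G. Michailidis (2025). Joint learning of panel VAR models with low rank and sparse structure. arXiv:2509.15402.

Xu, Y. and G. Michailidis (n.d.). Data-secure transfer learning in heterogeneous low-rank and sparse panel VAR models. Manuscript.

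## A Rate of Pretraining

We use two standard facts. First, let $\widehat\Gamma$ be the Gram matrix of $N$ consecutive observations of a centered stationary Gaussian process, with covariance $\Gamma$ and spectral density bounded in norm by $\mathcal M$. Basu and Michailidis (2015, Proposition 2.4) show that, for unit $x$,
$$P\big(|x'(\widehat\Gamma-\Gamma)x|>2\pi\mathcal My\big)\le2e^{-cN\min(y,y^2)}.$$
Assumption 1 gives $\mathcal M\lesssim1$ and $\kappa^{-1}I\preceq\Gamma\preceq\kappa^2I$. By a net argument,

$$\lambda_-\|x\|^2\le x'\widehat\Gamma x\le\lambda_+\|x\|^2 \tag{6}$$

holds throughout a fixed $d$-dimensional subspace with probability at least $1-2e^{Cd-cN}$.

Second, for predictable vectors $y_t$, successive conditioning gives

$$\mathbb E\exp\Big(\sum_ty_t'\epsilon_t-\tfrac12\sum_ty_t'\Sigma y_t\Big)=1. \tag{7}$$

In particular, $P(|\sum y_t'\epsilon_t|>x,\ \sum y_t'\Sigma y_t\le V)\le2e^{-x^2/(2V)}$.

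We also note that Assumption 2 implies, for $3k'$-sparse $x$,

$$|\widehat\phi_i'x|\lesssim\sqrt{k/p}\,\|x\|,\qquad\|w\widehat\phi_i+x\|^2\asymp w^2+\|x\|^2. \tag{8}$$

**Proposition A.1.** *For source $m$, let $\Xi_m=\sum_t\epsilon_tf_t'$, with rows $\xi_{mi}'$. For fixed $F$, the variable $\langle F,\Xi_m\rangle$ is centered and sub-Gaussian with variance proxy $\kappa V_0\|F\|_F^2/T$. Whp, for all $m,i,j$,*

$$|\widehat w_{mi}-w_{mi}-\phi_i'\xi_{mi}|\lesssim k\sqrt{L/(pT)}+\rho_{mi}, \tag{9}$$

$$\widehat S_m=S_m+W_m(\Phi-\widehat\Phi)+\Xi_m+E_m,\qquad|E_{m,ij}|\lesssim\frac{\sqrt{kL/T}+\rho_{mi}}{\sqrt p}. \tag{10}$$

*Proof.* The $f_t$ are predictable and $\sum f_tf_t'\preceq(V_0/T)I$. The first claim follows from (7) with $y_t$ proportional to $Ff_t$.

Every block has length at least $T/(8H)$, which is a large multiple of $p$. So whp (6) holds on $\mathbb R^p$ for every block, and then $\|R_j\|\le\gamma^j$. The weights before stopping satisfy
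$$\sum_tf_tf_t'\preceq\sum_{j\ge1}\frac{\gamma^{2(j-1)}}{\lambda_+|I_j|}I\preceq\frac{V_0}TI,$$
so no stopping occurs. Since $\sum_{t\in I_j}X_{t-1}f_t'=R_{j-1}-R_j$, we obtain

$$\widehat A=A+\Xi-AR_H,\qquad\|AR_H\|\le1/T. \tag{11}$$

Dropping indices, a row has the form $\widehat a=w\widehat\phi+s+\xi+d$ with $\|d\|\le\rho_{mi}+1/T$. Whp $\|\xi\|_\infty+|\phi'\xi|\lesssim\sqrt{L/T}$. Hence $|(\widehat\phi-\phi)'\xi|\lesssim\rho_{mi}$, even if $\widehat\Phi$ depends on the source data.

For $\Delta=(\widehat w-w)\widehat\phi+\widetilde s-s$, optimality gives $\|\Delta\|^2\le2\Delta'(\xi+d)$. By (8),
$$|\widehat w-w|+\|\widetilde s-s\|\lesssim\sqrt{kL/T}+\rho_{mi}.$$
This proves (10), with $E=-AR_H-(\widehat W-W)\widehat\Phi$. The normal equation for $\widehat w$ is $\widehat w-w=\widehat\phi'(\xi+d+s-\widetilde s)$, and (8) now gives (9). □

The compressed summaries need Gaussian tails, which we obtain by adding noise.

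**Proposition A.2.** *Let $\widehat\Phi$ be fixed, with $\max\rho_{mi}^2\le kL/T$. Put $\sigma^2=2\kappa V_0$ and $\nu_m=\sigma^{-1}\sqrt T\{S_m+W_m(\Phi-\widehat\Phi)\}$. Source $m$ can compute a matrix $Z_m$ such that whp*
$$\|Z_m-\nu_m-G_m\|_\infty\le b:=C\sqrt{kL/p}.$$
*Each entry of $G_m$ is exactly $N(0,1)$, and the pairs $(Z_m,G_m)$ are independent across sources.*

*Proof.* Let $\widehat\sigma_i^2$ be $|I_0|^{-1}\sum_{t\in I_0}X_{ti}(X_{ti}-\widehat a_i'X_{t-1})$, clipped to $[0,\kappa]$. Before clipping, its error for $\Sigma_{ii}$ is
$$\frac1{|I_0|}\sum_{t\in I_0}\big(\epsilon_{ti}^2-\Sigma_{ii}+\epsilon_{ti}a_i'X_{t-1}\big)-(\widehat a_i-a_i)'c_i,\qquad c_i=\frac1{|I_0|}\sum_{t\in I_0}X_{ti}X_{t-1}.$$
Whp $\|c_i\|\lesssim1$, by (6) and Cauchy–Schwarz. Moreover, $c_i$ is determined before the innovations in $\Xi$. Chi-square concentration, (7) and (11) therefore give $|\widehat\sigma_i^2-\Sigma_{ii}|\lesssim\sqrt{L/T}$ whp.

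Let $V_j=T\sum_tf_{tj}^2\le V_0$. With fresh standard normals $\zeta_{ij}$, set
$$\sigma Z_{ij}=\sqrt T\,\widehat S_{ij}+(\sigma^2-\widehat\sigma_i^2V_j)^{1/2}\zeta_{ij},\qquad \sigma G_{ij}=\sqrt T\,\Xi_{ij}+(\sigma^2-\Sigma_{ii}V_j)^{1/2}\zeta_{ij}.$$
Integrating out $\zeta_{ij}$ and applying (7) gives $\mathbb Ee^{xG_{ij}}=e^{x^2/2}$ for all $x$. The two added noise terms differ by $O(L/\sqrt T)$ whp. Together with (10), this proves the claim. □

## B Proof for the Oracle Bound

**Lemma B.1.** *Condition on the auxiliary data and $\widehat\Phi$, and fix $\mathcal C$. Let $\bar S$ either be fixed or have $k'$-sparse rows. There is an event $\mathcal E$, holding whp, such that*

$$\mathbb E\big[1_{\mathcal E}\|\check S(\mathcal C)-S_0\|_F^2\big]\lesssim\frac s{T_0}\log\Big(2+\frac{|\mathcal C|}s\Big)+\|\Pi_{\mathcal C^c}S_0\|_F^2+\rho_\Phi^2. \tag{12}$$

*On $\mathcal E$, steps 2 and 3 of Algorithm 1 give*

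$$\mathcal L\lesssim\min\Big\{\frac p{T_0},\|\bar W-W_0\|_F^2\Big\}+\min\Big\{\frac{sL}{T_0},\|\bar S-S_0\|_F^2\Big\}+\rho_\Phi^2. \tag{13}$$

*Proof.* Since $T_0\ge C_0kL$, a union bound gives (6) whp for all vectors $w\widehat\phi_i+x$ with $3k'$-sparse $x$. It also gives (6) for the $O(p)$ fixed vectors used below. Include these events in $\mathcal E$.

Define the scores $\zeta_{ij}=T_0^{-1}\sum_t\epsilon_{ti}X_{t-1,j}$ and $\zeta_{i0}=T_0^{-1}\sum_t\epsilon_{ti}\widehat\phi_i'X_{t-1}$. By (7), $\mathbb E\exp(cT_0\zeta_{ij}^21_{\mathcal E})\le2$.

Let $d_i$ be row $i$ of $W_0(\Phi-\widehat\Phi)+\Pi_{\mathcal C^c}S_0$. Compare the target fit with the pair consisting of $w_{0i}$ and row $i$ of $\Pi_{\mathcal C}S_0$. By (6) and (8), their difference $\Delta_i\in\mathbb R^{p+1}$ satisfies
$$\|\Delta_i\|^2\lesssim(U_i+\|d_i\|)\|\Delta_i\|+1/T_0.$$
Here $U_i^2$ is the largest sum of at most $3k'$ of the $\zeta_{ij}^2$ with $j\in\{0\}\cup\mathcal C_i$, and $\mathcal C_i$ is row $i$ of $\mathcal C$. By convexity,
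$$\frac{cT_0U_i^2}{3k'}\le\log\Big(1+\frac1{3k'}\sum_{j\in\{0\}\cup\mathcal C_i}e^{cT_0\zeta_{ij}^2}\Big).$$
Taking expectations on $\mathcal E$ and applying Jensen's inequality over the rows proves (12). Since $\max|\zeta_{ij}|\lesssim\sqrt{L/T_0}$ whp, we also have $\|\check S-S_0\|_F\le C_1\sqrt{sL/T_0}+C\rho_\Phi$ whp.

In step 3, $\widehat S_0$ equals either a fixed matrix or a matrix with $k'$-sparse rows. Thus (6) and Cauchy–Schwarz give
$$|\check w_i-w_{0i}|\lesssim|\zeta_{i0}|+\|\widehat s_{0i}-s_{0i}\|+\rho_{0i}.$$
For unit $x$, the martingale $\sum_ix_i\zeta_{i0}$ has quadratic variation $O(1/T_0)$ on $\mathcal E$. By (7) and a net of $5^p$ points, $\sum_i\zeta_{i0}^2\lesssim p/T_0$ whp. Hence
$$\|\check W-W_0\|_F\le C_1\sqrt{p/T_0}+C(\|\widehat S_0-S_0\|_F+\rho_\Phi).$$

Finally, if $\|Q-\theta\|_F\le x+y$, then
$$\|\operatorname{sel}_x(P,Q)-\theta\|_F\le3\min\{x,\|P-\theta\|_F\}+2y.$$
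Indeed, selecting $P$ forces $\|P-\theta\|_F\le3x+y$, while selecting $Q$ forces $x<\|P-\theta\|_F+y$. Applying this to both selections proves (13). □

*Proof of Theorem 1.1.* Apply Proposition A.1 with $F=\operatorname{diag}(x)\Phi$, for $x$ in a net of the unit sphere. By independence, the mean over $\mathcal A_W$ of the vectors $(\phi_i'\xi_{mi})_i$ has squared norm $O(p/(K_WT))$ whp. With (9), this gives

$$\|\bar W-W_0\|_F^2\lesssim h_W^2+p/(K_WT)+k^2L/T+\rho_\Phi^2. \tag{14}$$

By (10), whp the mean of the $\widehat S_m$ is $S_0+E'+E''$, with $\|E'\|_\infty\le\lambda$ and $\|E''\|_F\le h_S+C\rho_\Phi$. Soft thresholding is nonexpansive, so
$$\|\bar S-S_0\|_F\le2\lambda\sqrt s+h_S+C\rho_\Phi.$$
Substitute both bounds into (13). □

## C Proof for the Compressed Upper Bound

Write $K=K_S$. Sources will send integers, each with a publicly known parameter $\alpha\le1/2$. Assign mass $1-\alpha$ to $0$ and mass $3\alpha/(\pi^2y^2)$ to each integer $y\ne0$. A Shannon code for the product of these laws has length at most one plus a sum of costs, where sending $y$ costs

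$$O\big(\alpha+1\{y\ne0\}\log(|y|/\alpha)\big). \tag{15}$$

Expected costs add, whatever the dependence between entries.

Let $\Psi$ be the standard normal upper tail. For $N\ge2$, define $z(N)\asymp\sqrt{\log N}$ by $\Psi(z(N))=1/(2N)$.

**Lemma C.1.** *For $z=z(N)$ and $x\ge0$,*
$$2N\Psi(z+x)\le e^{-xz-x^2/2},\qquad\{1-\Psi(z-x)\}^{N/2}\le e^{-xz/12}.$$
*In particular, the maximum of $N$ independent standard normals has mean squared distance $O(z^{-2})$ from $z$.*

*Proof.* Shifting the Gaussian integral gives $\Psi(y+x)\le\Psi(y)e^{-xy-x^2/2}$, which proves the first bound. For $x\le z$, it also gives $2N\Psi(z-x)\ge e^{xz/2}$. The second expression is then at most $\exp(-e^{xz/2}/4)\le e^{-xz/8}$. For $x>z$, use $N\ge e^{z^2/2}$ to bound it by
$$2^{-N/2}e^{-(x-z)^2/4}\le e^{-\{z^2+(x-z)^2\}/6}\le e^{-xz/12}.$$
Integrating the two tails gives the last claim. □

The main step concerns a single entry.

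**Proposition C.1.** *Let $\beta\in[e/p,1]$, $\ell_h=\log(e+\eta^{-2})$ and $\mu^2\ge\max\{\eta^2,L/K,g_1,g_2\}$. Source $m\le K$ holds a scalar $Z_m$ with*
$$|Z_m-\nu_m-G_m|\le\min(\mu,1),\qquad G_m\sim N(0,1),\qquad\nu_m=\theta+\delta_m,\qquad|\nu_m|\le p^\kappa.$$
*The $\nu_m$ are fixed and the pairs $(Z_m,G_m)$ are independent. Put $\bar\delta^2=K^{-1}\sum\delta_m^2$. There is a scheme with expected cost $O(\beta+\min(\nu_m^2,L))$ for source $m$ that returns one of the following.*

*(a) An estimate with $\mathbb E(\widehat\theta-\theta)^2\lesssim\mu^2(1\{\theta\ne0\}+p^{-2})+N_*\bar\delta^2$, where $N_*\eta^2\lesssim\mu^2$.*

*(b) A test for which $\log(eN_*)\lesssim\mu^2T_0/T$ and*

$$P(\text{pass})\lesssim p^{-2}+N_*\bar\delta^2/\mu^2\ \text{ if }\theta=0,\qquad\theta^2P(\text{fail})\lesssim\mu^2+\bar\delta^2. \tag{16}$$

*The scheme, the alternative that holds, and $N_*\ge1$ do not depend on $\theta$ or the $\delta_m$.*

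*Proof.* **Step 1: averaging.** Choose $J\ge\mu^{-2}$ sources publicly at random, and let $0\le a\lesssim\mu$. Each sends $Y_m=\lfloor\operatorname{soft}_a(Z_m)+U_m\rfloor$, with $U_m$ uniform on $[0,1)$.

The value $Y_m$ lies between the two variables $\lfloor\nu_m+G_m\pm(a+\mu)+U_m\rfloor$. These have means $\nu_m\pm(a+\mu)$ and sub-Gaussian variance proxy at most $2$. Therefore
$$|\bar Y-\theta|\le a+\mu+|\bar\delta_J|+\zeta,\qquad P(\zeta>x)\le2e^{-Jx^2/4},$$
where $\bar\delta_J$ is the mean contrast of the chosen sources and $\mathbb E\bar\delta_J^2\le\bar\delta^2$. Integrating the tail shows that $\widetilde\theta=\operatorname{soft}_{a+4\mu}(\bar Y)$ satisfies

$$\mathbb E(\widetilde\theta-\theta)^2\lesssim\bar\delta^2+\mu^2\big(1\{\theta\ne0\}+e^{-2J\mu^2}\big). \tag{17}$$

With $J=\lceil L/\mu^2\rceil\le K$, this gives (a) with $N_*=1$. The cost is acceptable in two cases.

- If $\mu^2\ge\ell/16$, take $a=5\sqrt\ell$ and $\alpha=e^{-\ell}$. For $|\nu_m|\le\sqrt\ell$, a nonzero symbol requires $|G_m|\ge3\sqrt\ell$, and the expected cost is $O(e^{-\ell})$. Otherwise it is $O(\ell+\log(2+|\nu_m|))=O(\min(\nu_m^2,L))$.
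- If $\mu^2<\ell/16$ and $n\mu^2\ge e^{-2}L$, take $a=0$ and $\alpha=1/2$. Then $J/K\lesssim\beta$, and the expected cost is $O(\beta\log(2+|\nu_m|))$.

**Step 2: the remaining case.** Now $\mu^2<\ell/16$ and $n\mu^2<e^{-2}L$. Since $\mu^2\ge g_1$,

$$L/n\le\mu^2e^{\mu^2+\mu\sqrt\ell}. \tag{18}$$

It follows that $\mu\sqrt\ell>1.6$, $\ell>6$ and $n<L^2$. Also,
$$K=ne^{\ell-1}\ge(16L/\ell)e^{11\ell/16-1}\ge3Le^{\ell/2}.$$
Define $u_0=\min\{\ell,\max(\mu^{-2},\ell_h,\mu^2T_0/T)\}$, so that $u_0\ge\max(1,\mu^{-2})$. Then

$$1/n\le\mu^4e^{4(\mu^2+\mu\sqrt{u_0})}. \tag{19}$$

For $u_0<\ell$, this follows from $\mu^2\ge g_2$ by squaring. For $u_0=\ell$, it follows from (18) and $n^{-1/2}\le L/n$.

Split the sources into two fixed halves, and order each half by an independent public random permutation. Each half has mean squared contrast at most $3\bar\delta^2$.

**Step 3: a test from the first half.** Let $u_q=2^qu_0$ for $0\le q\le Q$, where $u_Q\in(\ell/2,\ell]$. Put $N_q=\lceil e^{u_q/4}\rceil$ and $z_q=z(N_q)\asymp\sqrt{u_q}$, so that $\mu z_q\gtrsim1$. Put $J_q=\lceil u_q\rceil$ for $q<Q$, and $J_Q=\lceil L\rceil$.

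At level $q$, the first $J_qN_q\le\lfloor K/2\rfloor$ sources form $J_q$ groups of size $N_q$. Each sends $1\{|Z_m|>\tau_q\}$, where $\tau_q=z_q+(D+2)\mu$ and $D$ is a large constant. A group *fires* if any member sends $1$. The test passes if more than half of the groups fire at every level. Let $d_q^2$ be the mean squared contrast of the sources used at level $q$.

Suppose $\theta=0$. Call level $q$ *corrupted* if $N_qd_q^2>\mu^2/4$. By Markov's inequality, this has probability at most $12N_q\bar\delta^2/\mu^2$.

At an uncorrupted level, at most $J_q/4$ groups contain a source with $|\delta_m|>\mu$. Each other group fires with probability at most $e^{-D\mu z_q}$, by Lemma C.1. Given the permutation, the level therefore passes with probability at most $2^{J_q}e^{-D\mu z_qJ_q/4}\le e^{-2J_q}$.

If no level is corrupted, apply this bound at level $Q$. If the first corrupted level is $q\ge1$, apply it at level $q-1$. We get
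$$P(\text{pass})\lesssim p^{-2}+\frac{\bar\delta^2}{\mu^2}\Big(N_0+\sum_{q\ge1}N_qe^{-u_q}\Big)\lesssim p^{-2}+\frac{N_0\bar\delta^2}{\mu^2}.$$

Next suppose $|\theta|\ge D'\mu$, where the constant $D'$ is large relative to $D$. Running means along a random permutation form a reverse martingale. Doob's inequality gives
$$P(\max_qd_q^2>\theta^2/32)\le96\bar\delta^2/\theta^2.$$
Outside this event, at each level at least three quarters of the groups have $N_q/2$ or more members with $|\delta_m|\le|\theta|/2$. Such a group fails to fire with probability at most
$$\{1-\Psi(z_q-|\theta|/4)\}^{N_q/2}\le e^{-c|\theta|/\mu}.$$
Level $q$ then fails with probability at most $2^{J_q}e^{-cJ_q|\theta|/(4\mu)}$. Since $J_q\ge2^q$, these probabilities sum to $O(e^{-c'|\theta|/\mu})$. Smaller $|\theta|$ need no argument. This proves (16) with $N_*=N_0$.

**Step 4: the cost of the test.** Put $v_q=\mu\sqrt{u_q}\ge2^{q/2}$, and use $\alpha_q=N_q^{-1}e^{-5(\mu^2+v_q)}$ in (15). A source takes part in level $q$ with probability at most $3J_qN_q/K$.

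If $|\nu_m|\le\mu$, it sends $1$ with probability at most $2\Psi(z_q+D\mu)\le\alpha_q$. Its expected cost at this level is thus of order at most
$$\frac{J_q}K(u_q+\mu^2)e^{-5(\mu^2+v_q)}.$$
Recall that $1/K=\beta/n$. For $q<Q$, (19) bounds the display by $C\beta v_q^4e^{-v_q}$. For $q=Q$, (18) bounds it by $C\beta\mu^2\ell e^{-\mu\sqrt\ell}$. The total is $O(\beta)$.

If $|\nu_m|>\mu$, each symbol costs $O(\ell)$, and $\sum_qJ_qN_q/K\lesssim e^{-\ell/4}$. The total is $O(1/\ell)$, and $1/\ell\le\min(\nu_m^2,L)$.

**Step 5: completing the scheme.** At least one of the following three cases holds.

If $u_0\le\mu^2T_0/T$, the test already gives (b).

If $u_0=\mu^{-2}$, then (19) gives $n\gtrsim u_0^2$. Run Step 1 on the second half with $a=0$ and $J=\lceil u_0^2\rceil\le\lfloor K/2\rfloor$. As $J/K\lesssim\beta$, the cost is acceptable. In (17), $e^{-2J\mu^2}\le1/N_0$. Output $\widehat\theta=\widetilde\theta\,1\{\text{pass}\}$. By independence of the halves,

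$$\mathbb E\widehat\theta^2=P(\text{pass})\,\mathbb E\widetilde\theta^2\ \text{ if }\theta=0,\qquad\mathbb E(\widehat\theta-\theta)^2\le\mathbb E(\widetilde\theta-\theta)^2+\theta^2P(\text{fail}). \tag{20}$$

Together with (16) and (17), this gives (a) with $N_*=1$.

If $u_0\le\ell_h$, the first $N_0$ sources of the second half send $Y_m=\operatorname{soft}_{\tau_0}(Z_m)/\mu$, rounded toward zero. Set
$$\widetilde\theta=\mu\max_m(Y_m)_+-\mu\max_m(-Y_m)_+.$$
The first term is within $C\mu+\max|\delta_m|+|\max G_m-z_0|$ of $\theta_+$. The second approximates $(-\theta)_+$ in the same way. Lemma C.1 gives $\mathbb E(\widetilde\theta-\theta)^2\lesssim\mu^2+N_0\bar\delta^2$. Multiplying by the test as in (20) gives the risk bound in (a) with $N_*=N_0$.

It remains to check $N_0\eta^2\lesssim\mu^2$ and the cost. If $\eta\ge1$, then $N_0=2$. Otherwise $\eta^2\le4e^{-u_0}$, so $N_0\eta^2\lesssim1/u_0\le\mu^2$. Code the $Y_m$ with parameter $\alpha_0$. For $|\nu_m|\le\mu$,
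$$\mathbb E|Y_m|\le\sum_{i\ge1}2\Psi(z_0+(D+i)\mu)\lesssim\alpha_0,$$
so the bound of Step 4 for level $0$ applies. For $|\nu_m|>\mu$, the expected cost is $O(LN_0/K)=O(1/\ell)$. □

*Proof of Theorem 2.1, part 1.* We prove the extended statement; the case $\widehat\Phi=\Phi$ is $\bar\rho=0$.

Each source rounds $\widehat W_m$ to multiples of $p^{-\kappa-1}$, which takes $O(pL)$ bits and preserves (14). It sends only a failure flag if $\|\widehat W_m\|_\infty>3$ or $\|Z_m\|_\infty>p^\kappa$, in which case the target outputs zero. Final estimates are clipped entrywise to $[-3,3]$.

Word lengths and the loss are then bounded by fixed powers of $p$, while $\Lambda\ge p^{-\kappa}$. Exceptional events of probability $p^{-C'}$ are therefore negligible. In particular, for the analysis we may replace $Z_m$ by $\nu_m+G_m$ on the event where Proposition A.2 fails for source $m$.

Apply Proposition C.1 to every entry, with $\theta$ the corresponding entry of $\sqrt TS_0/\sigma$, and
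$$\eta^2=T(h_S+\bar\rho)^2/s,\qquad\mu^2=\eta^2+L/K+g_1+g_2+b^2.$$
Here $b\le1$ because $k\le p^{1-1/\kappa}$. The expected word length is $O(p^2\beta+sL+T\rho_\Phi^2)=O(p^2\beta+sL)$. Running the scheme with $c\beta$ in place of $\beta$ makes this at most $B$. It increases the roots in (5) by at most a factor $1/c$.

Summed over entries, $\sum\bar\delta^2\lesssim s\eta^2$. In case (a), the estimates multiplied by $\sigma/\sqrt T$ form a matrix $\bar S$ with $\mathbb E\|\bar S-S_0\|_F^2\lesssim s\mu^2/T$.

In case (b), let $\mathcal C$ be the set of entries that pass. By (16),
$$\mathbb E|\mathcal C|\lesssim sN_*,\qquad\mathbb E\|\Pi_{\mathcal C^c}S_0\|_F^2\lesssim s\mu^2/T.$$
Take $\bar S=\check S(\mathcal C)$. By (12) and Jensen's inequality, its risk on $\mathcal E$ is $O(s\mu^2/T+\bar\rho^2)$.

In both cases, finish with steps 2 and 3 of Algorithm 1. The result follows from (13), (14) and $sb^2/T\asymp k^2L/T$. □

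## D Proof for the Lower Bound

The argument uses the direct-sum method of Garg et al. (2014) and Braverman et al. (2016). The second inequality below is what allows it to handle heterogeneity. It bounds a divergence between contaminated laws by information measured under the uncontaminated law.

**Lemma D.1.** *Consider a channel from $Z\in\mathbb R$ to a countable output $U$. Let $P_\mu$ and $P_*$ be the output laws under $N(\mu,1)$ and $N(0,2)$. Let $I=I(Z;U)$ under $N(0,1)$. For $\mu>0$, $\ell\ge1$ and $0<\alpha\le1/2$,*

$$\chi^2(P_\mu\|P_0)\lesssim\mu^2e^{C(\mu^2+\mu\sqrt\ell)}(I+e^{-\ell}), \tag{21}$$

$$\chi^2\big((1-\alpha)P_\mu+\alpha P_*\,\big\|\,(1-\alpha)P_0+\alpha P_*\big)\lesssim\mu^2e^{C(\mu^2+\mu\sqrt{\log(1/\alpha)})}I. \tag{22}$$

*Proof.* Let $\varphi$ be the standard normal density and $\varphi_u$ the posterior density of $Z$ given $U=u$ under this law. Put $D_u=\mathrm{KL}(\varphi_u\|\varphi)$, so that $\mathbb E_0D_U=I$.

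Split $f(z)=e^{\mu z-\mu^2/2}$ into $f_1(z)=f(\min(z,\tau))$ and $f_2=f-f_1$. Then $0\le f_2\le\mu(z-\tau)_+f$, and
$$P_\mu(u)/P_0(u)-1=F_1(u)+F_2(u),\qquad F_i(u)=\int f_i(\varphi_u-\varphi).$$
The function $f_1$ is $\mu e^{\mu\tau}$-Lipschitz. Gaussian concentration and the variational formula for relative entropy give $F_1(u)^2\le2\mu^2e^{2\mu\tau}D_u$.

For (21), take $\tau=2\mu+\sqrt{2\ell}$. Then
$$\mathbb E_0F_2^2\le\int f_2^2\varphi\le\mu^2e^{\mu^2}\int(z+2\mu-\tau)_+^2\varphi\le\mu^2e^{\mu^2-\ell}.$$

For (22), take $\tau=32\mu+4\sqrt{\log(1/\alpha)}$. The likelihood ratio of $N(0,2)$ is $f_*(z)=2^{-1/2}e^{z^2/4}$. For $z\ge\tau$, both $e^{2\mu z}$ and $1/\alpha$ are at most $e^{z^2/16}$, and $z^2\le3e^{z^2/8}$. Hence $f_2^2\le5\mu^2\alpha f_*$.

Put $R(u)=P_*(u)/P_0(u)=\int f_*\varphi_u$. By Cauchy–Schwarz and $\int(\sqrt{\varphi_u}-\sqrt\varphi)^2\le D_u$,
$$F_2(u)^2\le2D_u\int f_2^2(\varphi_u+\varphi)\le10\mu^2\alpha\{1+R(u)\}D_u.$$
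The divergence in (22) is at most $\mathbb E_0[(F_1+F_2)^2/(1-\alpha+\alpha R)]$. The denominator is at least $\max\{1/2,\alpha(1+R)\}$, which completes the proof. □

*Proof of Theorem 2.1, part 2.* Throughout, $\Sigma_m=I$.

**Step 1: the weights.** Set all $S_m=0$ and $W_0=a\operatorname{diag}(\omega)$, with $\omega\in\{\pm1\}^p$. Consider two families.

- All source weights vanish, and $a^2=c\min(1/T_0,h_W^2/p)$.
- $W_m=W_0$ on $\mathcal A_W$, the other source weights vanish, and $a^2=c/(T_0+K_WT)$.

Both lie in the class, because $a\|\Phi\|\le1/2$.

Two stationary paths of length $N$, with transition matrices $A,\widetilde A$ of norm at most $1/2$, have divergence $O(N\|A-\widetilde A\|_F^2)$. This follows from the chain rule; for the initial law, the Lyapunov equation gives $\|\Gamma-\widetilde\Gamma\|_F\lesssim\|A-\widetilde A\|_F$. Flipping one sign therefore has divergence $O(c)$, and Assouad's lemma gives risk $\gtrsim pa^2$. The two families together yield the first term of $\mathcal R(B)$.

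**Step 2: priors for the sparse component.** Put $K=K_S$ and $\eta^2=Th_S^2/s$. It suffices to prove the lower bound $s\mu^2/T$ for each
$$\mu^2=c\widetilde g,\qquad\widetilde g=\min(g,LT/T_0),\qquad g\in\{\eta^2,L/K,g_1,g_2\}.$$
When treating $g_1$ or $g_2$ we may assume $B\le p^2$, since otherwise both are at most $L/K$. When treating $g_2$ we may also assume $\eta^2\ge p^{-1/2}$, since otherwise $\ell_h\ge\ell/2$ and $g_2\le2g_1$.

Set all $W_m=0$, and set $S_m=0$ for sources outside $\mathcal A_S$. Let $d=\lfloor p/2\rfloor$. The remaining matrices are supported on the block with rows $d+1,\dots,2d$ and columns $1,\dots,d$.

Independently for each entry $j$ of this block, draw a uniform sign $\omega_j$ and a type. The type is *signal* with probability $\pi_1=c_1k/p$, *decoy* with probability $\pi_1e^u$, and *null* otherwise. Here $c_1$ is small and $1\le u\le L/\kappa$, so null has probability at least $1/2$.

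Write $S_{m,j}=\omega_j\nu_{mj}/(4\sqrt T)$, with $\nu_{0j}=\mu1\{j\text{ is a signal}\}$. For $m\in\mathcal A_S$, use the following designs.

1. For $g=\eta^2$, set $\nu_{mj}=0$ and $u=L/\kappa$.
2. For $g\in\{L/K,g_1\}$, set $\nu_{mj}=\nu_{0j}$ and $u=L/\kappa$.
3. For $g=g_2$, start from $\nu_{mj}=\nu_{0j}$. At signals and decoys, independently replace each $\nu_{mj}$ by a standard normal with probability $\alpha$, where
$$u=1+\frac{\min(\sqrt n,L)+\widetilde gT_0/T}{3\kappa},\qquad\alpha=\frac{\min(1,\eta^2)e^{-u}}{2(1+\mu^2)}.$$

We check that these priors lie in the class whp. Each entry is nonzero with probability at most $2\pi_1$. Since $k\ge L$, Chernoff's bound gives at most $k$ nonzeros in every row and column whp. All entries are whp at most $\bar a=C\sqrt{L/\min(T,T_0)}$ in magnitude.

Bandeira and van Handel (2016, Corollary 3.12) show the following for a symmetric $p\times p$ matrix with independent symmetric entries. If the entries are bounded by $\bar a$ and the row variance sums by $v^2$, its norm exceeds $3v+x$ with probability at most $pe^{-cx^2/\bar a^2}$. Apply this to $S_m+S_m'$, conditionally on the $\nu_{mj}$. It gives $\|S_m\|\le C\bar a\sqrt k\le1/2$ whp.

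The contrast condition is immediate in designs 1 and 2. In design 3, $\sum_j(\nu_{mj}-\nu_{0j})^2$ is a sum of independent terms with total mean at most $c_1s\eta^2$. The terms are $O(L)$ whp, as $g_2\le L$. Since $s\eta^2\ge\sqrt p$, Bernstein's inequality for the truncated terms bounds the sum by $s\eta^2$ whp. Thus (2) holds.

**Step 3: reduction to Gaussian inputs.** Under these parameters the first $d$ coordinates of each series are white noise. Augment the data by their values at time $-1$. The informative part of a source's data is then $Y=\Theta\mathbf X+E$, where $\Theta$ is the nonzero block and $\mathbf X,E$ are independent standard Gaussian $d\times(T+1)$ matrices.

Suppose the source instead holds $Z_{mj}=\nu_{mj}+G_{mj}$, with independent standard normal noise, and the signs are public. It draws $\mathbf X$, which whp has norm at most $4\sqrt T$. On that event it simulates $Y$ exactly as
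$$(\omega\circ Z_m)\mathbf X/(4\sqrt T)+E',$$
where $\circ$ is the entrywise product and $E'$ has independent $N(0,I-\mathbf X'\mathbf X/(16T))$ rows.

The source then runs the given encoder. It sends a failure flag if the simulation fails or the word exceeds $p^3MB$ bits. Call the resulting word $U_m$. The prior leaves the class with probability at most $p^{-3}/M$, so the expected length of $U_m$ under the prior is at most $3B$.

Put $a=\mu/(4\sqrt T)$ and clip the estimate of $S_0$ to $[-a,a]$. Leaving the class, simulation failure and truncation have total probability $O(p^{-3})$. The Bayes risk of the modified procedure therefore exceeds the maximal risk of the original by at most $O(a^2/p)$.

**Step 4: information per entry.** Let $\mathcal T$ denote the types, and let $\mathcal P$ collect the signs and public randomness. Given $(\mathcal T,\mathcal P)$, the $Z_{mj}$ are independent. Hence
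$$\sum_jI(Z_{mj};U_m\mid\mathcal T,\mathcal P)\le H(U_m\mid\mathcal P)\le3B.$$
Since null has probability at least $1/2$, the quantities
$$I_{mj}=I(Z_{mj};U_m\mid\mathcal T_j=\text{null},\mathcal T_{-j},\mathcal P)$$
satisfy $d^{-2}\sum_j\sum_{m\in\mathcal A_S}I_{mj}\lesssim n$.

Reveal $(\mathcal T_{-j},\mathcal P)$ to the target. Let $D_j$ be the Kullback–Leibler divergence between its observations when $j$ is a signal and when $j$ is a decoy. Given the revealed variables and the type of $j$, the words and the target series are independent. Also, the channel from $Z_{mj}$ to $U_m$ does not depend on the type of $j$.

The target series contributes at most $(T_0+1)a^2/2\lesssim cu$ to $D_j$. The sources contribute nothing in design 1. In design 2 they contribute at most $K\mu^2/2$. By (21), their average contribution over $j$ is also at most
$$Cn\mu^2e^{C(\mu^2+\mu\sqrt\ell)}.$$
For small $c$, the first bound is $O(cL)$ when $g=L/K$, and the second is $O(cL)$ when $g=g_1$.

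In design 3, $\log(1/\alpha)\lesssim\ell_h+u+\mu^2$. Since $\widetilde g\le n^{-1/2}$ and $\ell_h\ge1$,
$$\mu^2+\mu\sqrt{\log(1/\alpha)}\lesssim\sqrt c\,\Big\{1+\big(1+\sqrt{T_0/T}\big)\widetilde g+\sqrt{\ell_h\widetilde g}\Big\}.$$
For small $c$, (22) and (5) bound the average source contribution by $Cc\min(L,\sqrt n)\lesssim cu$.

In every design we can thus choose $c$ so that the average of the $D_j$ is at most $u/4$. Then $D_j\le u/2$ for at least half of the entries.

**Step 5: Bayes risk.** Take such an entry. Let $P_1,P_0$ be the signal and decoy laws, and let $F$ be the event $\{\omega_j\widehat S_{0,j}>a/2\}$. If $P_1(F^c)+e^uP_0(F)<1/4$, data processing gives
$$D_j\ge\tfrac34\log(4e^u)-\log2>u/2,$$
a contradiction. So the Bayes risk of this entry is at least
$$\frac{a^2}4\pi_1\{P_1(F^c)+e^uP_0(F)\}\ge\frac{a^2\pi_1}{16}.$$
Summing over $d^2/2$ entries gives a multiple of $sa^2$, which dominates the $O(a^2/p)$ correction in Step 3. Since $sa^2\asymp s\mu^2/T$, the proof is complete. □
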